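# The Exact Expressivity Exponent of Pulse-Based Quantum Neural Networks under Pure Dephasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pulse-based quantum neural networks are meant to make the most of a finite coherence time, yet their universal approximation theorem concerns closed systems. We determine what remains of it when the $n$ qubits of the circularly coupled model, whose frequencies encode one real input, undergo pure dephasing at rate $\gamma$. Pulse amplitudes and durations are unrestricted, and no qubit is reset. We first prove that every output obeys $|f(x+iy)|\le 2^{n(1-\sqrt{1-y^2/\gamma^2})/2}$ on the strip $|y|<\gamma$. We then prove the converse: after multiplication by $2^{-o(n)}$, every analytic function that obeys this bound and is real on the real axis can be fitted to arbitrary precision. For a target with $\sup|f_0|<1$, and with errors taken uniformly over all bounded input ranges, a finite register reaches arbitrary precision exactly when the target is bounded and analytic on this strip. If the target's own strip of bounded analyticity has half-width $h<\gamma$, the best error $E_n$ satisfies $\limsup E_n^{1/n}=2^{-h^2/(\gamma^2-h^2)}$.

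## 1 Introduction

Quantum neural networks (QNNs) on present devices must work within a limited coherence time. Gate-based models gain nonlinearity by uploading the data repeatedly [1, 2], and every upload consumes part of that time. Tao, Hu and Wu [3] studied the continuous limit of this scheme, in which control pulses are trained directly. They derived universal approximation from ensemble controllability [4], and observed numerically that longer pulses and additional qubits both improve the fit. Later work examined models that are not fully controllable [5].

These results assume unitary evolution for as long as the target requires. A longer pulse on a real device also collects more noise. It is therefore natural to ask how far the fit can be improved by any pulse, and how much an additional qubit is worth.

Several neighbouring questions have been answered. In approximation theory, Gonon, Jacquier and Mordarski [6] gave error estimates for particular noisy circuits. Shaya and Pira [7] obtained depth-independent restrictions on one- and two-qubit models whose gates have limited resources.

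In metrology, Zhou [8] proved that the Fisher information of one qubit stays bounded under unital control when the signal and the dephasing share an axis. This limits the slope of a single-qubit output. In the theory of noisy computation, the purity of a register is known to be an exhaustible resource when fresh qubits are unavailable [9, 10]. None of these works identifies the functions that a dephasing register can express.

In this paper we identify them, up to a subexponential factor, for the circularly coupled model of Ref. [3]. Let $\mathcal F_n$ be the set of functions that $n$ dephasing qubits can fit to arbitrary precision on every bounded interval, with unrestricted pulses and no reset. Put
$$
\chi(y)=\tfrac12\Big(1-\sqrt{1-y^2/\gamma^2}\Big).
$$
Let $\mathcal B_n$ consist of the functions analytic on $|\mathrm{Im}\,z|<\gamma$ and real on $\mathbb R$ with $|g(x+iy)|\le2^{n\chi(y)}$. We prove that
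$$
2^{-o(n)}\,\mathcal B_n\subseteq\mathcal F_n\subseteq\mathcal B_n. \tag{1}
$$
This gives the exact error exponent of each individual target with $\sup|f_0|<1$, in analogy with Bernstein's theorem on polynomial approximation [11].

The right inclusion rests on a contraction property of Schatten norms. Its constant $2\sqrt{p-1}/p$ is familiar from the Liskevich–Perelmuter theorem for symmetric Markov semigroups at complex times [12] and from Kriegler's noncommutative version [13]. Our generator is not a complex multiple of a Markov generator, so we give a direct proof. The use of Hessians of power functions in such problems follows Carbonaro and Dragičević [14].

Section 2 defines the model. Section 3 proves the right inclusion in (1), and Section 4 proves the left one. Section 5 derives the approximation rates and applies them to the sigmoid target of Ref. [3]. Section 6 concludes.

## 2 From closed to dephasing pulse-based models

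We add independent Markovian dephasing to the $n$-qubit model of Ref. [3]:
$$
\dot\rho=-i[xZ+H(t),\rho]+\gamma\sum_{k=1}^n\big(\sigma_z^{(k)}\rho\,\sigma_z^{(k)}-\rho\big),\qquad Z=\sum_{k=1}^n\sigma_z^{(k)}. \tag{2}
$$
The coherence time is $T_2=1/(2\gamma)$. With indices taken modulo $n$, the control Hamiltonian is
$$
H(t)=\sum_{k=1}^n\Big[\theta_x^{(k)}(t)\sigma_x^{(k)}+\theta_y^{(k)}(t)\sigma_y^{(k)}+\theta_z^{(k)}(t)\sigma_z^{(k)}\sigma_z^{(k+1)}\Big].
$$
The pulses are piecewise constant and independent of $x$. Their amplitudes, sampling period and duration $T$ are arbitrary. The register starts in $|0\rangle^{\otimes n}$, and the output is $f(x)=\mathrm{tr}[\sigma_z^{(1)}\rho(T;x)]$.

The class $\mathcal F_n$ is the closure of the set of outputs under uniform convergence on bounded real intervals. For a target $f_0$, define
$$
E_n(f_0;R)=\inf_{f\in\mathcal F_n}\ \sup_{|x|\le R}|f(x)-f_0(x)|,\qquad E_n(f_0)=\sup_{R>0}E_n(f_0;R).
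$$

The controls generate $su(2^n)$, so any unitary gate can be applied in an arbitrarily short time. By the Trotter formula, $\mathcal F_n$ is unchanged if we allow instantaneous gates and arbitrary piecewise constant $H(t)$. This gives three rules.

**(R1)** The class $\mathcal F_n$ contains $0$ and $1$, is contained in $\mathcal F_{n+1}$, and is invariant under sign change and translation. A translation is obtained by adding a multiple of $Z$ to $H(t)$.

**(R2)** A convex combination of $K$ members of $\mathcal F_n$ lies in $\mathcal F_{n+\lceil\log_2K\rceil}$. Prepare a selector register in $\sum_j\sqrt{p_j}\,|j\rangle$ and apply $\sum_j|j\rangle\langle j|\otimes H_j(t)$. The diagonal blocks evolve independently. Durations are matched by idling in the initial state.

**(R3)** Several models can run side by side on disjoint qubits. A controlled rotation of one extra qubit then outputs the expectation of any $[-1,1]$-valued function of the final basis state. In particular, $\mathcal F_n\cdot\mathcal F_{n'}\subseteq\mathcal F_{n+n'+1}$.

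Dividing $x$ and $H$ by $\gamma$ and multiplying $t$ by $\gamma$ reduces (2) to the case $\gamma=1$. We use this normalization in all proofs and throughout Section 4. We write $S=\{|\mathrm{Im}\,z|<1\}$ and $\|u\|_S=\sup_S|u|$. An analytic function is called *real* if it is real on $\mathbb R$.

## 3 Schatten-norm contraction for the expressivity limit

Every output is an entire function of the input. At a complex input $x+iy$, the generator in (2) acquires the term $y[Z,\rho]$, and $\rho$ is no longer Hermitian. The next proposition shows that dephasing compensates for this term in a suitable Schatten norm.

Let $\Phi(X)=\|X\|_p^p=\mathrm{tr}(X^\dagger X)^{p/2}$, regarded as a function on the real vector space of complex square matrices. For $p>1$ it is continuously differentiable, and it is smooth at invertible matrices. Its first two derivatives at $X$ are denoted by $\Phi'_X$ and $\Phi''_X$.

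**Proposition 1.** *Let $P$ be Hermitian with $P^2=\mathbb I$. If $1<p\le2$ and the real number $\kappa$ satisfies $|\kappa|\le2\sqrt{p-1}/p$, then every complex matrix $X$ satisfies*
$$
\Phi'_X\big[PXP-X+\kappa[P,X]\big]\le0 .
$$

**Proof:** Put $\mathcal DY=[P,Y]/2$. Then $\mathcal D^2Y=(Y-PYP)/2$ and $\mathcal D^3=\mathcal D$. With $V=\mathcal D^2X$ and $W=\mathcal DX$, the claim reads $\Phi'_X[V-\kappa W]\ge0$. By continuity we may assume that $X$ is invertible.

For $0\le\lambda\le1$ define
$$
X_\lambda=X-(1-\lambda)V,\qquad \psi(\lambda)=\lambda\,\Phi'_{X_\lambda}[V-\kappa W].
$$
The function $\psi$ is continuous, $\psi(0)=0$, and $X_\lambda$ is invertible for all but finitely many $\lambda$. It suffices to show that $\psi'(\lambda)\ge0$ whenever $X_\lambda$ is invertible.

Conjugation by $e^{itP}$ preserves $\Phi$, so $\Phi'_Y[i\mathcal DY]=0$ for every $Y$. Differentiating this identity in a direction $U$ gives
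$$
\Phi''_Y[i\mathcal DY,U]+\Phi'_Y[i\mathcal DU]=0 .
$$
Take $Y=X_\lambda$ and $U=i(W-\kappa V)$. Since $\mathcal DX_\lambda=\lambda W$, $\mathcal DW=V$ and $\mathcal DV=W$, we obtain
$$
\Phi'_{X_\lambda}[V-\kappa W]=\lambda\,\Phi''_{X_\lambda}[iW,iW-i\kappa V].
$$
Consequently,
$$
\psi'(\lambda)=\lambda\Big(\Phi''_{X_\lambda}[V,V-\kappa W]+\Phi''_{X_\lambda}[iW,iW-i\kappa V]\Big). \tag{3}
$$

We show that the bracket is nonnegative for arbitrary matrices $V$ and $W$. Multiplying all matrices on the left and right by unitaries, we may take $X_\lambda=\mathrm{diag}(s_j)$ with $s_j>0$. Write $Y=Y^{(1)}+iY^{(2)}$ with Hermitian $Y^{(1)},Y^{(2)}$. The Daleckii–Krein formula [15], applied to $\Phi(X)=\frac12\mathrm{tr}\left|\begin{smallmatrix}0&X\\X^\dagger&0\end{smallmatrix}\right|^p$ with $|\cdot|$ the matrix absolute value, gives
$$
\Phi''_{X_\lambda}[Y,Y]=p\sum_{j,k}\Big(d^-_{jk}|Y^{(1)}_{jk}|^2+d^+_{jk}|Y^{(2)}_{jk}|^2\Big),\qquad
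d^\pm_{jk}=\frac{s_j^{p-1}\pm s_k^{p-1}}{s_j\pm s_k}.
$$
When $s_j=s_k$, the quotient $d^-_{jk}$ is understood as a limit. Hence the bracket in (3) is $p$ times the sum, over all matrix entries, of
$$
\begin{aligned}
&d^-|V^{(1)}|^2+d^+|W^{(1)}|^2-\kappa(d^-+d^+)\,\mathrm{Re}\,\overline{V^{(1)}}W^{(1)}\\
+\;&d^+|V^{(2)}|^2+d^-|W^{(2)}|^2-\kappa(d^-+d^+)\,\mathrm{Re}\,\overline{V^{(2)}}W^{(2)} .
\end{aligned}
$$
Both lines are nonnegative if $|\kappa|\le2\sqrt r/(1+r)$, where $r=d^-/d^+$. With $u=\frac12|\ln(s_j/s_k)|$, concavity of $\tanh$ on $[0,\infty)$ gives
$$
r=\frac{\tanh((p-1)u)}{\tanh u}\in[p-1,1].
$$
On this interval $2\sqrt r/(1+r)\ge2\sqrt{p-1}/p\ge|\kappa|$. ∎

Since unitary control preserves every Schatten norm, the proposition restricts all pulses at once.

**Theorem 2.** *For every $n\ge1$ and $\gamma>0$, each $f\in\mathcal F_n$ extends analytically to $|\mathrm{Im}\,z|<\gamma$ and satisfies $|f(x+iy)|\le2^{n\chi(y)}$. That is, $\mathcal F_n\subseteq\mathcal B_n$.*

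**Proof:** First let $f$ be an output. The case $y=0$ is clear. For $0<|y|<1$, define conjugate exponents by $1/q=\chi(y)$ and $1/p=1-\chi(y)$. Then
$$
2\sqrt{p-1}/p=2\sqrt{\chi(1-\chi)}=|y| .
$$
At the input $x+iy$, the commutator with $xZ+H(t)$ contributes zero to $\frac{d}{dt}\Phi(\rho)$. The rest of the generator is a sum of $n$ terms covered by Proposition 1, with $P=\sigma_z^{(k)}$ and $\kappa=y$. Hence $\|\rho(T)\|_p\le1$, and Hölder's inequality gives $|f(x+iy)|\le\|\sigma_z^{(1)}\|_q=2^{n\chi(y)}$. Vitali's theorem carries the bound to limits of outputs. ∎

By Montel's theorem, $\mathcal F_n$ is compact under locally uniform convergence. Thus $E_n(f_0)$ is the distance from $f_0$ to $\mathcal F_n$ in the supremum norm on $\mathbb R$, and this distance is attained.

**Remark 1.** The proof allows any initial state, any observable of norm at most one, and any connectivity. It also allows additional $x$-independent unital noise, since unital channels contract Schatten norms [16].

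As an example, consider the polynomial targets tested in Ref. [3]. If a polynomial could be fitted to arbitrary precision on $[-1,1]$, compactness and the identity theorem would place it in $\mathcal B_n$. It would then be bounded on $\mathbb R$. Every nonconstant polynomial, however small its coefficients, therefore has a positive error floor on every finite dephasing register.

## 4 Attaining the limit with weak pulses

We now prove the converse of Theorem 2. Put $a=\frac n2\ln2$ and
$$
A_n(\nu)=\min_{|y|\le1}e^{-\nu y}\,2^{n\chi(y)}=\exp\Big(a-\sqrt{a^2+\nu^2}\Big). \tag{4}
$$
By a contour shift, $A_n(\nu)$ bounds the Fourier coefficient at frequency $\nu$ of any periodic member of $\mathcal B_n$. We will construct outputs that nearly attain this bound and use them as carrier waves.

### 4.1 Classical rate processes

Let $L(x)=1/(1+x^2)$. Call $w$ *admissible* if $w=L*\mu$ for a nonnegative measure $\mu$ with $\int L\,d\mu<\infty$. The following is the standard weak-driving limit of magnetic resonance [17].

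**Proposition 3.** *Let $w$ be admissible. Let $G$ be a real symmetric matrix, indexed by the basis states, with nonnegative off-diagonal entries and zero row sums. On diagonal states, the stochastic map $e^{w(x)G}$ is a limit of pulse evolutions, uniformly on bounded real intervals.*

**Proof:** Consider two basis states $b,b'$. After a permutation gate, we may assume that they differ in one qubit, which is $0$ in $b$. Apply $H=-\omega Z+\Omega(|b\rangle\langle b'|+|b'\rangle\langle b|)$ with $\Omega>0$. Put $\Delta=x-\omega$, $c=\rho_{bb'}$ and $D=\rho_{bb}-\rho_{b'b'}$. Equation (2) becomes
$$
\dot c=-2(1+i\Delta)c+i\Omega D,\qquad \dot D=-4\Omega\,\mathrm{Im}\,c .
$$
Since $c(0)=0$ and $|D|\le1$, we have $|c|\le\Omega/2$. Moreover,
$$
\frac{d}{dt}\Big(D-2\Omega\,\mathrm{Im}\frac{c}{1+i\Delta}\Big)=-2\Omega^2L(\Delta)D .
$$
At time $t/\Omega^2$ we therefore have $D=e^{-2tL(\Delta)}D(0)+O(\Omega^2)$ and $c=O(\Omega)$. As $\Omega\to0$, the evolution tends to the exchange of $b$ and $b'$ at rate $L(x-\omega)$ for time $t$.

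The matrix $G$ is a nonnegative combination of exchange generators. The function $w$ is a locally uniform limit of finite nonnegative combinations of translates of $L$. The Trotter formula now gives the claim, because trace-norm errors at most add when channels are composed. ∎

A single qubit already turns these rates into a large family of outputs.

**Proposition 4.** *If $g$ is real and analytic on $S$ with $\|g\|_S\le1/12$, then $g\in\mathcal F_2$.*

**Proof:** Replacing $g(z)$ by $g(\lambda z)$ with $\lambda\uparrow1$, we may assume that the hypotheses hold on a wider strip. Let $u=\ln(1+4g)$, so that $|u|\le\ln\frac32$. With the Poisson kernel $\mathsf P=L/\pi$, set
$$
\mu_0(x)=u(x+i)+u(x-i)-(\mathsf P*u)(x).
$$
This function is real, and $|\mu_0|\le3\ln\frac32<\ln4$.

We claim that $\mathsf P*\mu_0=u$. For $u(z)e^{-\epsilon z^2}$ in place of $u$, this follows by Fourier transformation from $e^{-|\nu|}(2\cosh\nu-e^{-|\nu|})=1$. Dominated convergence gives the claim as $\epsilon\to0$.

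Thus $w=\frac12(\ln4-u)=\frac12\mathsf P*(\ln4-\mu_0)$ is admissible. One qubit flipping at this rate for unit time outputs $e^{-2w}=\frac14+g$. The same argument for $-g$, followed by a sign change, gives $-\frac14+g\in\mathcal F_1$. By (R2), their average $g$ lies in $\mathcal F_2$. ∎

### 4.2 An extremal example

The outputs that saturate Theorem 2 come from a random walk on a ladder with slowly growing levels. The mechanism is a discrete version of the dependence on $p$ of the $L^p$ spectrum of hyperbolic space [18].

**Proposition 5.** *Let $0<\phi<\pi/2$ and $\epsilon>0$. There are $\Gamma>1$ and $\tau>0$ with the following property. For every sufficiently large $n$, some $F\in\mathcal F_n$ has period $2\pi/\tau$, is analytic with $|F|\le e^a$ on $|\mathrm{Im}\,z|<\Gamma$, and satisfies*
$$
|F(-i\sin\phi)|\ge e^{a(1-\cos\phi-\epsilon)}.
$$

**Proof:** Choose $\theta\in(0,\phi)$ with $\cos\theta<\cos\phi+\epsilon$. Consider the periodic rate
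$$
w(z)=\sum_{k\in\mathbb Z}\frac{\Gamma}{\Gamma^2+(z-\cos\phi-2\pi k/\tau)^2}.
$$
It is admissible by the semigroup property of Poisson kernels. As $\Gamma\downarrow1$ and $\tau\downarrow0$, the value $w_0=w(-i\sin\phi)$ tends to $1/(1+e^{2i\phi})=e^{-i\phi}/(2\cos\phi)$. Fix $\Gamma$ and $\tau$ so that $-\arg w_0\in(\theta,\pi/2)$.

For $\eta>0$ put
$$
\Lambda=2\cosh(\eta e^{i\theta})-2\cosh\eta=2i\eta^2e^{i\theta}\sin\theta+O(\eta^4).
$$
By the choice of $\arg w_0$, we can fix $\eta$ so small that $\mathrm{Re}(w_0\Lambda)>0$.

Arrange basis states of $n-1$ qubits into levels $j=0,\dots,J$ of sizes $N_j=\lceil e^{2\eta j}\rceil$. Take $J$ as large as possible, so that $\eta J=a+O(1)$. Level $0$ consists of the initial state, and unused states are left isolated. Let $G$ exchange each state of level $j$ with each state of level $j+1$ at rate $(N_jN_{j+1})^{-1/2}$. On functions of the level,
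$$
(Gv)_j=\sqrt{N_{j+1}/N_j}\,(v_{j+1}-v_j)+\sqrt{N_{j-1}/N_j}\,(v_{j-1}-v_j),
$$
with the missing neighbour omitted at either end.

On the infinite ladder, solve $Gv=\Lambda v$ recursively from $v_0=1$. The transfer matrices of this recurrence converge. The eigenvalues of their limit solve $e^{\eta}(\xi-1)+e^{-\eta}(\xi^{-1}-1)=\Lambda$, so they are $\xi=\exp(-\eta\pm\eta e^{i\theta})$. Using norms in which the limit matrix has norm arbitrarily close to its spectral radius, we obtain
$$
|v_j|\le e^{-\eta(1-\cos\theta)j+o(j)}.
$$
On the finite ladder the equation fails only at the top level. Writing $\mathbf 1_J$ for the indicator of that level, we have
$$
(\Lambda-G)v=r\,\mathbf 1_J,\qquad |r|\le e^{-a(1-\cos\theta)+o(n)}.
$$

Let $F_t(z)=(e^{tw(z)G}\mathbf 1_J)_0$. For real input, this is the probability of finding the walk at the top level at time $t$. Since $G$ is negative semidefinite and both $w_0$ and $w_0\Lambda$ have positive real part, the resolvent formula gives
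$$
1=v_0=r\,w_0\int_0^\infty e^{-tw_0\Lambda}F_t(-i\sin\phi)\,dt .
$$
Hence some $t$ satisfies $|F_t(-i\sin\phi)|\ge e^{a(1-\cos\theta)-o(n)}$. Take $F=F_t$.

Proposition 3 and (R3) show that $F\in\mathcal F_n$. The rate $w$ is a sum of Lorentzians of width $\Gamma$, so $F$ also belongs to the $n$-qubit class with dephasing rate $\Gamma$. Theorem 2 for that rate gives $|F|\le2^{n/2}=e^a$ on the wider strip. ∎

### 4.3 From extremal outputs to arbitrary functions

We use a windowed Fourier decomposition. If $g$ is bounded and analytic on a strip around $\mathbb R$, Fourier inversion gives, on $\mathbb R$,
$$
g=\int_{\mathbb R}g_\nu\,d\nu,\qquad g_\nu(z)=\frac1{2\pi}\int_{\mathbb R}g(\xi)\,e^{i\nu(z-\xi)-(z-\xi)^2}d\xi .
$$
Each $g_\nu$ is entire. Move the contour to a line $\mathrm{Im}\,\xi=-y'$ inside the strip of $g$, with $|y'|<1$. For $x+iy\in S$ this gives
$$
|g_\nu(x+iy)|\le C\,e^{-\nu y}\,e^{-\nu y'}\sup_{\xi\in\mathbb R}|g(\xi-iy')|, \tag{5}
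$$
with an absolute constant $C$.

**Theorem 6.** *For every $\delta>0$ there is $n_0$, independent of $\gamma$, such that $2^{-\delta n}\mathcal B_n\subseteq\mathcal F_n$ for all $n\ge n_0$.*

**Proof:** Fix an integer $m\ge2$. Constants below may depend on $m$, and $n$ is large. For $v\ge0$ we have
$$
A_n(av)\,e^{av}=e^{a\beta(v)},\qquad \beta(v)=1+v-\sqrt{1+v^2}.
$$
The function $\beta$ increases from $0$ to $1$. For $j=0,\dots,m-1$, define $v_j$ by $\beta(v_j)=j/m$ and put $\nu_j=av_j$.

For each $j\ge1$, take the function of Proposition 5 with $\tan\phi=v_j$ and with a small $\epsilon$, depending only on $m$, to be fixed below. Form its $n^2$ translates by multiples of $2\pi/(n^2\tau)$. Together with the constant $1$, this gives a family $\{F_l\}\subseteq\mathcal F_n$ of at most $mn^2$ functions. Define
$$
\|g\|_*=\inf\Big\{\sum_l\|u_l\|_S:\ g=\sum_lF_lu_l,\ \ u_l\text{ analytic on }S\Big\}.
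$$
This norm satisfies $\|gu\|_*\le\|g\|_*\|u\|_S$ and $\|u\|_*\le\|u\|_S$. It is invariant under the reflection $g(z)\mapsto\overline{g(\bar z)}$.

*Step 1: carrier waves.* We claim that
$$
\big\|A_n(\nu_j)e^{i\nu_jz}\big\|_*\le2e^{3a/m}. \tag{6}
$$
This is trivial for $j=0$. For $j\ge1$, expand the corresponding function as $F=\sum_kc_ke^{ik\tau z}$. Contour shifts give
$$
|c_k|\le A_n(k\tau),\qquad |c_k|\le e^{a-\Gamma|k|\tau}.
$$
By the second bound, the terms with $|k|>Cn$ contribute negligibly to $F(-i\sin\phi)$ for a suitable $C$. Hence some $|k|\le Cn$ satisfies
$$
|c_k|\,e^{k\tau\sin\phi}\ge e^{a(1-\cos\phi-2\epsilon)}. \tag{7}
$$
Write $k\tau=av$. Comparing (7) with the first bound gives
$$
\sqrt{1+v^2}-v\sin\phi-\cos\phi\le2\epsilon .
$$
The left side is strictly convex in $v$ and has minimum $0$ at $v=\tan\phi=v_j$. We fix $\epsilon\le1/(2m)$ so small that this inequality forces $|v-v_j|\le1/m$. Since $A_n(\nu_j)=e^{a(1-\cos\phi-v_j\sin\phi)}$, inequality (7) yields
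$$
|c_k|\ge A_n(\nu_j)e^{-2a/m}.
$$

The discrete Fourier transform of the $n^2$ translates produces $\sum_{k'\equiv k\ (\mathrm{mod}\ n^2)}c_{k'}e^{ik'\tau z}$, with $\|\cdot\|_*$-norm at most $1$. The terms with $k'\ne k$ have $|k'|\ge n^2-Cn$. Because $\Gamma>1$, their total $\|\cdot\|_S$-norm is at most $1$ for large $n$. Thus $\|c_ke^{ik\tau z}\|_*\le2$. Multiplication by $e^{i(\nu_j-k\tau)z}$ costs at most $e^{a/m}$, which proves (6).

*Step 2: frequency bands.* Let $g\in\mathcal B_n$. By (4) and (5),
$$
|g_\nu(x+iy)|\le CA_n(\nu)e^{-\nu y}\le Ce^{a-|\nu|-\nu y}.
$$
In particular, $g=\int g_\nu\,d\nu$ throughout $S$. Put $g^{[j]}=\int_{\nu_j}^{\nu_{j+1}}g_\nu\,d\nu$, where $\nu_m=\infty$. We claim that
$$
\big\|e^{-i\nu_jz}g^{[j]}\big\|_S\le Cn\,A_n(\nu_j)\,e^{a/m}. \tag{8}
$$
For $j<m-1$, the band has length $O(n)$, and on it $A_n(\nu)e^{\nu-\nu_j}\le A_n(\nu_j)e^{a/m}$. This gives (8).

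For the last band put $N=\nu_{m-1}$, so that $A_n(N)e^{a/m}=e^{a-N}$. Direct integration gives
$$
|e^{-iNz}g^{[m-1]}(z)|\le Ce^{a-N}/(1+y),
$$
which suffices when $1+y\ge1/N$. When $1+y<1/N$, use $g^{[m-1]}=g-\int_{-\infty}^Ng_\nu\,d\nu$. The right side has modulus at most $C(N+1)e^a$, and $|e^{-iNz}|\le e^{1-N}$. So (8) holds here too.

*Step 3: assembly.* Combine (6) and (8), and treat the negative frequencies by reflection. This gives
$$
g=\sum_lF_lu_l,\qquad \sum_l\|u_l\|_S\le B:=Cn\,2^{2n/m}.
$$
Averaging each $u_l$ with its reflection makes it real. Discard the zero terms. By Proposition 4 and (R3), each product $F_lu_l/(12\|u_l\|_S)$ lies in $\mathcal F_{n+3}$. The function $g/(12B)$ is a convex combination of these products and $0$. By (R2), it lies in $\mathcal F_{n+O(\log n)}$.

Finally, $\mathcal B_n\subseteq2^{k/2}\mathcal B_{n-k}$. Applying the preceding conclusion with $n-k$ qubits and a suitable $k=O(\log n)$ gives $n^{-O(1)}2^{-2n/m}\mathcal B_n\subseteq\mathcal F_n$. Choose $m>2/\delta$. ∎

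## 5 The best approximation of nonlinear targets

### 5.1 The exact error exponent

For a bounded continuous $f_0:\mathbb R\to\mathbb R$, let $h$ be the supremum of all $h'>0$ such that $f_0$ has a bounded analytic extension to $|\mathrm{Im}\,z|<h'$. Set $h=0$ if there is none. The factor $2^{-o(n)}$ in (1) can be absorbed by small correction terms, so the next result needs no rescaling of the output.

**Theorem 7.** *Let $f_0$ be continuous with $\sup_{\mathbb R}|f_0|<1$.*

*(i) $E_n(f_0)=0$ for some $n$ if and only if $f_0$ has a bounded analytic extension to $|\mathrm{Im}\,z|<\gamma$.*

*(ii) If $h\le\gamma$, then*
$$
\limsup_{n\to\infty}E_n(f_0)^{1/n}=2^{-h^2/(\gamma^2-h^2)},
$$
*where the right side is read as $0$ when $h=\gamma$.*

**Proof:** Fix $\epsilon>0$ with $\sup|f_0|<1-2\epsilon$. For $\nu>0$ and $0<\eta<1$, the inequality $A_n(\nu)\ge e^{-\eta\nu}$ is equivalent to $2a\eta\ge\nu(1-\eta^2)$. By (4),
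$$
e^{\nu(|y|-\eta)}\le2^{n\chi(y)}\ \text{ for all }|y|<1\qquad\text{whenever}\qquad n\ge\frac{\nu(1-\eta^2)}{\eta\ln2}. \tag{9}
$$

*Part (i).* Necessity follows from Theorem 2. For sufficiency, Proposition 4 gives $cf_0\in\mathcal F_2$ for some $c>0$. Run $k$ independent copies. Divide the mean of their $\pm1$ readouts by $c$, and clip the result to $[-1+\epsilon,1-\epsilon]$. By (R3), its expectation is $(1-\epsilon)f_1$ for some $f_1\in\mathcal F_{2k+1}$.

Let $r=f_0-(1-\epsilon)f_1$. Hoeffding's inequality gives $|r|\le Ce^{-c_1k}$ on $\mathbb R$, with $c_1>0$. Theorem 2 gives $\|r\|_S\le C2^k$. By the three-lines theorem,
$$
|r(x+iy)|\le Ce^{-c_1k+c_2k|y|},\qquad c_2=c_1+\ln2 .
$$
Apply (9) with $\nu=c_2k$ and $\eta=c_1/(2c_2)$. It shows that $r\in Ce^{-c_1k/2}\mathcal B_n$ for $n=\lceil c_3k\rceil$, with $c_3$ independent of $k$. For large $k$, Theorem 6 gives $r/\epsilon\in\mathcal F_n$. By (R2), the convex combination $f_0=(1-\epsilon)f_1+\epsilon(r/\epsilon)$ belongs to the class of a finite register.

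*Part (ii), upper bound.* There is nothing to prove if $h=0$. Otherwise choose $0<\eta<h'<h$, and write $f_0=\sum_{j\ge1}u_j$ with
$$
u_j=\int_{j-1\le|\nu|\le j}(f_0)_\nu\,d\nu .
$$
These functions are real and entire. By (5), $|u_j(x+iy)|\le Ce^{j(|y|-h')}$ on $S$. By (9),
$$
u_j\in Ce^{-(h'-\eta)j}\,\mathcal B_{n_j},\qquad n_j=\Big\lceil\frac{j(1-\eta^2)}{\eta\ln2}\Big\rceil .
$$
Theorem 6 gives $j^2u_j\in\mathcal F_{n_j}$ for all $j$ beyond some $j_0$. Increase $j_0$ until $\sum_{j>j_0}j^{-2}\le\epsilon$.

The function $u=\sum_{j\le j_0}u_j$ is bounded on $S$, and $\sup_{\mathbb R}|u|<1-\epsilon$. By part (i), $u/(1-\epsilon)$ belongs to the class of a fixed register. For large $J$, rule (R2) therefore places $\sum_{j\le J}u_j$ in $\mathcal F_{n_J+O(\log J)}$. This partial sum has error at most $Ce^{-h'J}$ on $\mathbb R$. As $E_n$ is nonincreasing in $n$,
$$
\limsup_{n\to\infty}E_n(f_0)^{1/n}\le2^{-h'\eta/(1-\eta^2)} .
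$$
Let $\eta$ and $h'$ tend to $h$.

*Part (ii), lower bound.* Suppose that $\alpha>0$ and $E_n(f_0)\le2^{-\alpha n}$ for all large $n$. Choose best approximants $f_n\in\mathcal F_n$. The difference $f_{n+1}-f_n$ is $O(2^{-\alpha n})$ on $\mathbb R$. By Theorem 2, it is $O(2^{n\chi(y)})$ on the lines $\mathrm{Im}\,z=\pm y$.

The three-lines theorem shows that these differences are uniformly summable on every strip of half-width less than $\alpha y/(\alpha+\chi(y))$. Take
$$
y=\frac{2\sqrt{\alpha(1+\alpha)}}{1+2\alpha},\qquad\text{so that}\qquad\chi(y)=\frac{\alpha}{1+2\alpha}.
$$
The telescoping series extends $f_0$ and gives $h\ge\sqrt{\alpha/(1+\alpha)}$. For $h<1$, this is $\alpha\le h^2/(1-h^2)$. ∎

### 5.2 The sigmoid on a bounded interval

Theorem 7 takes the error over all input ranges. For a sigmoid, nearly the same exponent already holds on one fixed interval that is wide compared with $\gamma$.

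**Proposition 8.** *Let $f_0(x)=c\tanh\frac{\pi x}{2h}$ with $0<c<1$ and $0<h<\gamma$. Put $\alpha=h^2/(\gamma^2-h^2)$. For every fixed $R\ge2\gamma$,*
$$
2^{-\alpha n/(1-2\gamma^2/R^2)-o(n)}\le E_n(f_0;R)\le E_n(f_0)\le2^{-\alpha n+o(n)}.
$$
*In particular, $E_n(f_0)=2^{-\alpha n+o(n)}$. The lower bound also holds for $c=1$.*

**Proof:** The poles of $f_0$ nearest to $\mathbb R$ are $\pm ih$, so the upper bound follows from Theorem 7. For the lower bound, fix $\alpha'>\alpha/(1-2/R^2)$ and put
$$
\nu=\frac{\alpha'n\ln2}{h},\qquad \ell=\frac{\nu h}{R^2},\qquad Q=e^{-\nu h+\ell h^2},\qquad I(g)=\int_{\mathbb R}g(x)e^{i\nu x-\ell x^2}dx .
$$
For $I(f_0)$, move the contour to $\mathrm{Im}\,z=2h$, where $|f_0|\le1$. The new integral is $o(Q)$ because $3h^2<R^2$. The residue at $ih$ gives
$$
|I(f_0)|=(4ch+o(1))\,Q .
$$

For $f\in\mathcal F_n$, move the contour to the height $y=2h/(1+h^2)$, which satisfies $h\chi(y)=\alpha(y-h)$. Theorem 2 gives
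$$
\frac{|I(f)|}{Q}\le\sqrt{\frac\pi\ell}\;2^{n\chi(y)}\exp\Big[-\nu(y-h)\Big(1-\frac{h(y+h)}{R^2}\Big)\Big].
$$
Since $h(y+h)<2$, this tends to zero by the choice of $\alpha'$, uniformly in $f$.

The region $|x|>R$ contributes at most $2\sqrt{\pi/\ell}\,e^{-\ell R^2}=o(Q)$ to $I(f_0-f)$. Therefore
$$
\sqrt{\pi/\ell}\;E_n(f_0;R)\ge(4ch-o(1))\,Q,\qquad Q\ge2^{-\alpha'n}.
$$
Let $\alpha'$ decrease to $\alpha/(1-2/R^2)$. The formula for $E_n(f_0)$ follows by then letting $R\to\infty$. ∎

The sigmoid fitted in Ref. [3] is $\tanh5x$, for which $h=\pi/10$. For the target $c\tanh5x$ with $0<c<1$, there are three regimes.

- If $\gamma<\pi/10$, one finite register reaches arbitrary precision.
- If $\gamma=\pi/10$, no finite register does, but the error decays faster than every exponential in $n$.
- If $\gamma>\pi/10$, error $\varepsilon$ on all input ranges takes $(100\gamma^2/\pi^2-1+o(1))\log_2(1/\varepsilon)$ qubits.

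## 6 Concluding remarks

We have determined, up to a subexponential factor, the functions that the single-variable pulse-based model can express under pure dephasing. The coherence time fixes a strip of analyticity, and the number of qubits fixes the growth allowed inside it. No choice of pulse duration, sampling period or connectivity relaxes either restriction. For targets with $\sup|f_0|<1$, these two restrictions alone determine the best error exponent.

The constructions use long weak pulses and fast many-qubit gates, and we make no claim about their efficiency or trainability. Theorem 2 and the error lower bounds remain valid for bounded amplitudes and durations. Whether the same exponents can be attained under such constraints is open.

Energy relaxation, reset and measurement feedback are not covered, because they can increase the Schatten norms on which the argument depends. Finding the counterpart of $\chi$ when relaxation and dephasing act together is a natural next problem.
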